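\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\restatedname}{}
\newtheorem*{restatedinner}{\restatedname}
\newenvironment{restated}[1]{\renewcommand{\restatedname}{#1}\begin{restatedinner}}{\end{restatedinner}}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\frz}{\mathrm{frz}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\vs}[1]{\langle #1\rangle}

\title{Flat oceans without monomials: a short proof of the layerwise test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
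\maketitle

\begin{abstract}
Parameter edits that preserve a network's outputs one layer at a time can change those outputs when applied together. Lanzillotta and Hofmann's construction of \emph{flat oceans} rests on a polynomial-time test that decides exactly when subspaces of edits can be combined in the frozen network. Their proof expands the network into monomials and follows the coefficients. We give a simpler proof, based on one observation: the test is the frozen forward pass with each vector replaced by the span of its values. This yields an equality of subspaces that contains both directions of the theorem. The argument uses no coordinates and no polynomials. It also identifies the span of the output changes when the test fails, and it applies unchanged to any product set of edits containing zero.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A finite dataset often leaves a neural network's parameters far from determined. The kernel of the output Jacobian describes this freedom to first order. At finite distances the layers interact, because an edit to one layer changes the inputs on which later edits act.

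\citet{lanzillotta2026} study these interactions in the \emph{frozen network}, where each activation is replaced by its tangent at the base point. They find the invariant edits of each layer and assemble them into \emph{flat oceans}, convex parameter regions on which the outputs are exactly or nearly constant. The central result behind this construction is their theorem on the \emph{exactness and completeness of the layerwise test} (their Appendix~A.6). It says that one sweep of linear algebra decides whether given layer subspaces can be combined, although the number of cross-layer interactions grows exponentially with depth.

The test never enumerates these interactions, but its proof passes through all of them. It writes the hidden states and outputs as polynomials and shows that the sweep accounts for every coefficient. Here we prove the theorem directly from the forward pass.

\paragraph{Our contributions.}
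We prove the full theorem, for arbitrary depth, widths, biases and activation slopes, using only the definition of linear span. The proof establishes a stronger identity: on each sample, the subspaces that the test compares with zero add up to the span of all frozen output changes. The whole argument is in Appendix~\ref{app:main} and invokes no outside result. We then deduce a version for product sets, and recover the atomic dimension formula and the bottom-up construction. Propagating spans of reachable states is a classical idea, whose sources we discuss in Section~\ref{sec:related}.

\section{SETUP AND DEFINITIONS}
\label{sec:setup}

\subsection{The frozen network}

\paragraph{Notation.}
The setting is that of \citet{lanzillotta2026}. We are given inputs $x_1,\ldots,x_s\in\R^{n_0}$ and an MLP with $L$ hidden layers. We treat the readout as one more layer, with index $N=L+1$, width $n_N=d$ and the identity as activation. Layer $\ell$ has a pointwise activation $\sigma_\ell$ and a base matrix $W_\ell^0\in\R^{n_\ell\times(n_{\ell-1}+1)}$. The final column of this matrix holds the bias, and deleting it leaves $W_{\ell,\lin}^0$. With $\bar v=(v,1)$, the base states and slopes are
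\[
 h_{0,i}^0=x_i,\qquad z_{\ell,i}^0=W_\ell^0\bar h_{\ell-1,i}^0,\qquad
 h_{\ell,i}^0=\sigma_\ell(z_{\ell,i}^0),\qquad S_{\ell,i}=\diag\sigma_\ell'(z_{\ell,i}^0).
\]
These derivatives are assumed to exist. In particular $S_{N,i}=I_d$.

An \emph{edit} $w=(A_1,\ldots,A_N)$ adds $A_\ell$ to $W_\ell^0$, bias included. Its \emph{frozen states} are $h_{0,i}(w)=x_i$ and
\begin{equation}
 h_{\ell,i}(w)=h_{\ell,i}^0+S_{\ell,i}\bigl((W_\ell^0+A_\ell)\bar h_{\ell-1,i}(w)-z_{\ell,i}^0\bigr),
 \qquad 1\le\ell\le N.
 \label{eq:frozen}
\end{equation}
At $w=0$ they equal the base states. The \emph{frozen response} on sample $i$ is $\Delta F_i^{\frz}(w)=h_{N,i}(w)-h_{N,i}^0$. The \emph{downstream maps} are
\begin{equation}
 D_{N,i}=I_d,\qquad D_{\ell,i}=D_{\ell+1,i}W_{\ell+1,\lin}^0S_{\ell,i}\quad(\ell<N).
 \label{eq:downstream}
\end{equation}

\begin{definition}[Layerwise invariant subspace]
A subspace $M$ of edits is \emph{frozen invariant} if $\Delta F_i^{\frz}(w)=0$ for all $w\in M$ and all $i$. It is \emph{layerwise} if $M=\bigoplus_{\ell=1}^N M_\ell$, where $M_\ell$ is a space of edits to layer $\ell$ alone.
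\end{definition}

\subsection{Proof strategy}

A function vanishes exactly when its values span the zero space, so we compute the span of the frozen response. In general, the span of the values of a sum can be smaller than the sum of the two spans, since the summands may cancel. This cannot happen if the first summand can always be obtained alone. A layerwise space guarantees this, because any layer's edit can be switched off while the others are kept. We can therefore take spans term by term in the forward pass.

\paragraph{Paper structure.}
Section~\ref{sec:composition} states the test and the theorem and compares the two proofs. Section~\ref{sec:consequences} draws the consequences for building oceans. All proofs are in Appendix~\ref{app:proofs}.

\section{COMPOSITION THROUGH SPANS}
\label{sec:composition}

\subsection{The layerwise test}

For a matrix space $M_\ell$ and a vector space $U$, let $M_\ell U=\spn\{Au:A\in M_\ell,\ u\in U\}$. Put $R_{0,i}=\{0\}$ and, for $1\le\ell\le N$,
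\begin{equation}
\begin{aligned}
 U_{\ell,i}&=\spn\{\bar h_{\ell-1,i}^0\}+(R_{\ell-1,i}\times\{0\}),\\
 R_{\ell,i}&=S_{\ell,i}\bigl(W_{\ell,\lin}^0R_{\ell-1,i}+M_\ell U_{\ell,i}\bigr).
\end{aligned}
\label{eq:recursion}
\end{equation}
This is the recursion of Lanzillotta and Hofmann, continued through the readout. The extra space $R_{N,i}$ plays no part in their test, but it is the key object in our proof.

\begin{algorithm}[ht]
\caption{The layerwise test of Lanzillotta and Hofmann}\label{alg:test}
\begin{algorithmic}[1]
\For{$\ell=1,\ldots,N$ and $i=1,\ldots,s$}
 \State Compute $U_{\ell,i}$ and $R_{\ell,i}$ by Equation~\ref{eq:recursion}.
 \State \textbf{if} $D_{\ell,i}M_\ell U_{\ell,i}\ne\{0\}$ \textbf{return false}.
\EndFor
\State \textbf{return true}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exactness and completeness]\label{thm:main}
For every layerwise space $M=\bigoplus_\ell M_\ell$ and every sample $i$,
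\begin{equation}
 \boxed{\ \spn\{\Delta F_i^{\frz}(w):w\in M\}=\sum_{\ell=1}^N D_{\ell,i}M_\ell U_{\ell,i}.\ }
 \label{eq:main}
\end{equation}
Hence $M$ is frozen invariant if and only if $D_{\ell,i}M_\ell U_{\ell,i}=\{0\}$ for all $\ell$ and $i$, that is, if and only if Algorithm~\ref{alg:test} returns true in exact arithmetic.
\end{theorem}
Proof: Appendix~\ref{app:main}.

The final sentence is the theorem of \citet{lanzillotta2026}. Equation~\ref{eq:main} also interprets a failed test: a linear functional of the frozen output is constant on $M$ exactly when it annihilates every $D_{\ell,i}M_\ell U_{\ell,i}$ for that sample.

The test takes polynomially many arithmetic operations. Given bases, each step forms at most $n_{\ell-1}+(n_{\ell-1}+1)\dim M_\ell$ vectors in $\R^{n_\ell}$, applies $D_{\ell,i}$ to those coming from $M_\ell$, and extracts a basis of $R_{\ell,i}$ by Gaussian elimination.

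\subsection{What becomes simpler}

The original proof has four ingredients.
\begin{enumerate}
\item It chooses coordinates in each $M_\ell$ and expands the frozen states as polynomials.
\item It splits the monomials of each hidden state into three classes, and shows by induction that $R_{\ell,i}$ is the span of the nonconstant coefficients.
\item It classifies the output monomials by their highest edited layer and computes their coefficients, with separate cases for hidden layers and the readout.
\item It proves two implications, obtaining completeness from the fact that a vanishing polynomial has vanishing coefficients.
\end{enumerate}
We keep an induction over layers, which now amounts to taking spans in two equations. The expansion and both classifications of monomials disappear. The output needs no separate analysis, since the same induction shows that $R_{N,i}$ is the left side of Equation~\ref{eq:main}. The right side is the definition of $R_{N,i}$ written out. Both implications then follow from this one equality.

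\section{FROM THE TEST TO OCEANS}
\label{sec:consequences}

\subsection{Product sets of edits}

The proof never adds or rescales edits. It therefore covers sets with no linear structure.

\begin{corollary}[Product sets]\label{cor:product}
Let each $E_\ell$ be a set that contains $0$ and spans $M_\ell$. Equation~\ref{eq:main} still holds when $w$ ranges only over $E=E_1\times\cdots\times E_N$. In particular, a frozen response that vanishes on $E$ vanishes on $M$.
\end{corollary}
Proof: Appendix~\ref{app:consequences}.

With small balls as the sets $E_\ell$, this is the layerwise case of Lanzillotta and Hofmann's result that a frozen ocean extends to its span. With a basis and zero, it shows that every failed test has a witness in which each layer's edit is zero or a single basis matrix.

\subsection{Atomic oceans}

An \emph{atomic} edit moves one layer. Let $J_\ell$ be the linear map $A\mapsto(D_{\ell,i}A\bar h_{\ell-1,i}^0)_{i\le s}$ and let $K_\ell=\ker J_\ell$. Write $r_\ell$ for the dimension spanned by the vectors $\bar h_{\ell-1,i}^0$, and $c_\ell$ for the dimension spanned by the rows of the matrices $D_{\ell,i}$, both over all samples.

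\begin{corollary}[Atomic dimension; Lanzillotta and Hofmann]\label{cor:atomic}
The largest frozen invariant subspace supported on layer $\ell$ is $K_\ell$, and
\[
 \dim K_\ell=\underbrace{n_\ell(n_{\ell-1}+1-r_\ell)}_{\text{feature-null}}
 +\underbrace{r_\ell(n_\ell-c_\ell)}_{\text{downstream-null}}
 +\underbrace{r_\ell c_\ell-\rank J_\ell}_{\text{co-occurrence deficit}},
\]
where all three terms are nonnegative.
\end{corollary}
Proof: Appendix~\ref{app:consequences}.

\subsection{The bottom-up construction}

The space $U_{\ell,i}$ depends only on $M_1,\ldots,M_{\ell-1}$. One can therefore choose the layer spaces in order, each as large as the test allows.

\begin{corollary}[Bottom-up construction; Lanzillotta and Hofmann]\label{cor:greedy}
For $\ell=1,\ldots,N$ in turn, set
\[
 M_\ell=\{A:D_{\ell,i}AU_{\ell,i}=\{0\}\text{ for all }i\}.
\]
Then $\bigoplus_\ell M_\ell$ is frozen invariant, and no layerwise frozen invariant subspace strictly contains it.
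\end{corollary}
Proof: Appendix~\ref{app:consequences}.

\section{RELATED WORK}
\label{sec:related}

\paragraph{Finite edits of neural networks.}
The frozen model, the test, its correctness theorem and the statements of Corollaries~\ref{cor:atomic} and~\ref{cor:greedy} are due to \citet{lanzillotta2026}. Theirs is the only earlier proof of the theorem that we know. The multilinear structure it uses was studied for ReLU networks by \citet{laurent2018}. We start from the same forward recursion, grouped into two terms instead of three. This grouping is the ordinary product rule for finite differences, which \citet[Equation~11]{zhao2026} use to propagate a single weight update accurately. We apply it to a whole set of edits at once.

\paragraph{Polynomial identity testing.}
\citet{raz2005} test noncommutative and set-multilinear branching programs for vanishing by carrying a basis of coefficient vectors through the layers. After homogenization, the frozen network on a layerwise space is such a program, and the original proof is close in spirit to their analysis. Spans of evaluations are a known alternative to spans of coefficients in this area: see \citet{forbes2013}, whose Section~6 credits the notion of evaluation dimension to Saptharishi. We work with values throughout, so we need neither the conversion to a branching program nor any relation between values and coefficients.

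\paragraph{Spans of reachable states.}
The closest precedents for our argument are equivalence tests for weighted and probabilistic automata \citep{schutzenberger1961,tzeng1992} and the computation of affine program invariants \citep{karr1976,mullerolm2004}. They track the linear or affine hull of the reachable states, and we borrow that viewpoint. Deducing Theorem~\ref{thm:main} from them would require encoding the network, reducing each $M_\ell$ to finitely many transitions, and translating the resulting hulls into the per-layer conditions. Our contribution is the observation that Equation~\ref{eq:recursion} already is the span of the forward pass, which makes those steps unnecessary.

\section{CONCLUSION}

The layerwise test computes the span of the frozen response, and its exactness and completeness both follow from this. The argument depends on being able to change one layer's edit while keeping the others, so it gives no test for coupled subspaces. The passage from the frozen network to the true one is a separate matter. The radius bounds of \citet{lanzillotta2026} take a frozen invariant subspace as input and apply as before.

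\subsubsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Theoretical analysis}
\label{app:proofs}

\subsection{The span of the forward pass}
\label{app:main}

\begin{restated}{Theorem~\ref{thm:main} (Exactness and completeness)}
For a layerwise space $M$, the frozen responses on sample $i$ span $\sum_\ell D_{\ell,i}M_\ell U_{\ell,i}$. Hence Algorithm~\ref{alg:test} returns true if and only if $M$ is frozen invariant.
\end{restated}

\begin{proof}
For a vector-valued function $f$ of $w\in M$, let $\vs f$ be the span of its values. We use one rule:
\begin{equation}
 \text{if every value of $f$ is also a value of $f+g$, then }\vs{f+g}=\vs f+\vs g.
 \tag{$*$}\label{eq:rule}
\end{equation}
Indeed, $\vs{f+g}$ then contains the values of $f$, hence those of $g=(f+g)-f$. The other inclusion is clear.

Fix a sample, drop its index, and write $W_\ell$ for $W_{\ell,\lin}^0$. Put $u_\ell=\bar h_{\ell-1}(w)$ and $\delta_\ell=h_\ell(w)-h_\ell^0$. Since $z_\ell^0=W_\ell^0\bar h_{\ell-1}^0$, the forward pass \eqref{eq:frozen} is the left column below. Taking spans gives the right column:
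\begin{align*}
 u_\ell&=\bar h_{\ell-1}^0+(\delta_{\ell-1},0),
 &\vs{u_\ell}&=\spn\{\bar h_{\ell-1}^0\}+(\vs{\delta_{\ell-1}}\times\{0\}),\\
 \delta_\ell&=S_\ell(W_\ell\delta_{\ell-1}+A_\ell u_\ell),
 &\vs{\delta_\ell}&=S_\ell\bigl(W_\ell\vs{\delta_{\ell-1}}+M_\ell\vs{u_\ell}\bigr).
\end{align*}
In the first row, \eqref{eq:rule} applies because $u_\ell=\bar h_{\ell-1}^0$ at $w=0$. In the second, $A_\ell$ can be changed freely within $M_\ell$ without affecting $\delta_{\ell-1}$ or $u_\ell$. Setting it to zero shows that \eqref{eq:rule} applies to the sum in parentheses, and letting it vary gives $\vs{A_\ell u_\ell}=M_\ell\vs{u_\ell}$.

The right column is the recursion \eqref{eq:recursion}, and $\vs{\delta_0}=\{0\}=R_0$. Thus $\vs{\delta_\ell}=R_\ell$ for every $\ell$. Linear maps distribute over sums of subspaces, so unrolling \eqref{eq:recursion} and using \eqref{eq:downstream} gives
\[
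 \vs{\delta_N}=R_N=\sum_{\ell=1}^N (S_NW_N)\cdots(S_{\ell+1}W_{\ell+1})\,S_\ell M_\ell U_\ell
 =\sum_{\ell=1}^N D_\ell M_\ell U_\ell .
\]
Finally, $\delta_N$ is the frozen response, and a sum of subspaces is zero exactly when each of them is.
\end{proof}

\subsection{Product sets, atomic oceans and maximality}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
Repeat the proof above with $w$ ranging over $E$. The zero edit lies in $E$, and $A_\ell$ can be replaced by any element of $E_\ell$, including zero. Both uses of \eqref{eq:rule} therefore remain valid. Since $E_\ell$ spans $M_\ell$, bilinearity again gives $\vs{A_\ell u_\ell}=M_\ell\vs{u_\ell}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atomic}]
If $M_j=\{0\}$ for $j\ne\ell$, then $R_{\ell-1,i}=\{0\}$ and $U_{\ell,i}=\spn\{\bar h_{\ell-1,i}^0\}$. The condition in Theorem~\ref{thm:main} becomes $M_\ell\subseteq K_\ell$.

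Let the columns of $H$ and $C$ be orthonormal bases of the two spans that define $r_\ell$ and $c_\ell$. Then
\[
 \{A:AH=0\}\ \subseteq\ \{A:C^\top AH=0\}\ \subseteq\ K_\ell .
\]
The maps $A\mapsto AH$ and $A\mapsto C^\top AH$ are surjective. The three spaces thus have codimensions $n_\ell r_\ell$, $c_\ell r_\ell$ and $\rank J_\ell$ in $\R^{n_\ell\times(n_{\ell-1}+1)}$. The terms of the formula are the dimension of the first space and the two successive increases in dimension.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
The space $M=\bigoplus_\ell M_\ell$ passes the test by construction, so it is frozen invariant. Suppose a layerwise frozen invariant space $M'$ strictly contains it, and let $\ell$ be the first layer with $M'_\ell\supsetneq M_\ell$. The earlier layer spaces agree, so $M$ and $M'$ have the same spaces $U_{\ell,i}$. Theorem~\ref{thm:main} applied to $M'$ gives $D_{\ell,i}M'_\ell U_{\ell,i}=\{0\}$ for all $i$. Hence $M'_\ell\subseteq M_\ell$, a contradiction.
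\end{proof}

\end{document}
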